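# The Capacity of Interactive Private Inference in Quantized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *private inference*, a server evaluates its model on a user's data, and each party wishes to disclose as little as possible. For quantized weights, Raviv *et al.* found the privacy tradeoff for computing the inner product of weights and data exactly. Deng and Raviv improved the tradeoff by allowing an approximation.

Both works consider one query followed by linear answers, and they measure accuracy on the inner product. They leave open how much an arbitrary protocol must leak in order to make a *prediction* of given accuracy.

We answer this question for models with a fixed number of first-layer neurons. The result covers every finite weight alphabet, i.i.d. data of finite variance, bounded losses, and all interactive protocols of subexponential length. The achievable region is that of a sequential design problem for one coordinate and a Gaussian walk. For binary weights and negligible user leakage, it reduces to an optimal stopping problem for Brownian motion. In that case, the largest fraction of the weights' entropy that a linear classifier with error $\epsilon\to0$ can hide is $(1+o(1))\log_2\ln(1/\epsilon)/(8\ln(1/\epsilon))$. A single query hides at most $\pi\epsilon$, and no bounded number of rounds is optimal.

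**Index Terms.** Information-theoretic privacy, private computation, information complexity, optimal stopping.

## I. Introduction

Predictions are often made by a model that belongs to one party on data that belongs to another. The server does not want to give away its weights, and the user does not want to give away its features. Cryptographic solutions (e.g., [4]) rest on hardness assumptions and are costly. The information-theoretic approach accepts some leakage and asks how small it can be.

This approach was introduced by Raviv, Bitar and Yaakobi [1]. Their server publishes a query about its weights $W\in\{\pm1\}^n$, and the user returns linear measurements of its data $X$, from which the server recovers $\langle W,X\rangle$. Other alphabets and several inner products are treated in [3]. Deng and Raviv [2] observed that tasks such as classification tolerate an inexact inner product, and they turned this tolerance into privacy. Their lower bound assumes linear decoding and does not match their scheme.

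Here we measure accuracy on the prediction itself, measure both leakages by mutual information, and allow nonlinear messages and interaction. We obtain the following results.

- We determine the exact region of server leakage, user leakage and risk (Theorem 1). It is attained by refining all coordinates in stages, where a running estimate of the inner products decides what to refine next and when to stop.
- For binary weights the region is given by an explicit optimal stopping problem, if the user leaks $o(n)$ bits or if the data is binary too (Theorem 4).
- For linear classifiers we find the high-accuracy asymptotics. We also show that one query is exponentially worse than the optimum, and that every fixed number of rounds is suboptimal (Theorem 5).

The closest lower bounds concern the Gap-Hamming problem. They show that computing the sign of a binary inner product with small error takes $\Omega(n)$ bits of communication [5] and of information [6]; see also [7]. They give the order of growth but not the tradeoff. Exact information costs that require unboundedly many rounds are known for the AND function and set disjointness [8], [9].

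Several of our tools have a history. Our scheme combines successive refinement [16] with sequential testing in the spirit of Chernoff [15]. Conditioning the two inputs in opposite orders comes from direct-sum arguments [10], and biconvex envelopes come from [8], [11]. We add weak Gaussian observations as in stochastic localization [12], [13], which was applied to inner products of log-concave vectors in [14]. A Gaussian component in projections of large sets already appears in [5, Thm. 3.1].

Section II sets up the problem. Section III states the main theorem and gives the scheme, and Section IV proves the matching lower bound. Section V solves the binary case. The appendices contain the remaining proofs.

## II. Preliminaries

### A. Problem statement and previous work

The server holds an $m\times n$ matrix $W$. Its columns $W_i$ are i.i.d. with law $P_W$ on a finite set $\mathcal W\subset\mathbb R^m$, and have mean zero and identity covariance. The user holds an independent vector $X\in\mathbb R^n$ with i.i.d. entries of law $P_X$, mean zero and variance one. The *signal* is
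$$S=\frac1{\sqrt n}\sum_{i=1}^nW_iX_i\in\mathbb R^m .$$
We fix $m,P_W,P_X$ and let $n\to\infty$, so $S$ converges in law to $\mathcal N(0,I)$.

The task is given by a finite output set $\mathcal O$ and a loss $L:\mathbb R^m\times\mathcal O\to[0,1]$ that is almost everywhere continuous in its first argument. For example, if a network applies a classifier $f$ to its first layer, take $L(s,o)=\mathbf 1\{o\ne f(s)\}$.

A *protocol* exchanges $N$ bits. The public coins and the earlier bits determine who speaks next. Each bit may also depend on the speaker's input and private coins. Let $\Pi_k$ consist of the public coins and the first $k$ bits, and let $\Pi=\Pi_N$. The prediction $O\in\mathcal O$ is announced, so it is a function of $\Pi$. We evaluate a protocol by three quantities:

- **Server leakage**, $I(W;\Pi)$.
- **User leakage**, $I(X;\Pi)$.
- **Risk**, $\mathbb E L(S,O)$.

A triple $(r_s,r_u,\epsilon)$ is *achievable* if there are protocols with $N=2^{o(n)}$ for which these quantities are at most $nr_s+o(n)$, $nr_u+o(n)$ and $\epsilon+o(1)$.

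In [1], [2], the user's leakage is the number $\ell$ of linear answers to a query $Q$, and [1] shows that exact retrieval requires $I(W;Q)+\ell\ge n$. The lower bound of [2] is informative for $\ell=o(n/\log n)$. Once the answers are rounded to $O(\log n)$ bits, such protocols have $r_u=0$.

### B. Mathematical background

Logarithms are in base two, and $o_P(1)$ denotes a quantity that tends to zero in probability. Vector norms are Euclidean, and matrix norms are operator norms unless marked $F$ for Frobenius.

A random variable $\Theta$ is *splitting* if $W$ and $X$ are independent given $\Theta$. Every prefix of a transcript is splitting, by the rectangle property of protocols. In particular $I(W;\Pi)=I(W;\Pi|X)$, and symmetrically for $X$.

A finite measure $\lambda$ on $\mathbb R^m$ *has factor* $C$, where $C$ is a symmetric matrix, if $\hat\lambda(t)e^{t^\intercal Ct/2}$ is the Fourier transform of a finite nonnegative measure. For $C\succeq0$ this says that $\lambda$ is a convolution of such a measure with $\mathcal N(0,C)$.

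For the rest of this subsection, suppose that $P_X$ has finite support. Let $\mathcal K$ be the set of pairs $\zeta=(\mu,\nu)$ of probability vectors on the two alphabets. A function on $\mathcal K$ is *biconvex* if it is convex in $\mu$ and in $\nu$ separately.

A *state* is a probability measure $\Lambda$ on $\mathcal K$, and we write $\Lambda\phi=\int\phi\,d\Lambda$. The states form a compact space under the 1-Wasserstein distance $d$. Put
$$\Gamma(\Lambda)=\int\operatorname{Cov}(\mu)\operatorname{Var}(\nu)\,d\Lambda,\qquad I_s(\Lambda)=\int D(\mu\|P_W)\,d\Lambda,\qquad I_u(\Lambda)=\int D(\nu\|P_X)\,d\Lambda .$$
The map $\Gamma$ is Lipschitz, and $I_s,I_u$ are uniformly continuous.

With a splitting $\Theta$ we associate the pairs $\zeta_i=(\mu_i,\nu_i)$ and the random state $\Lambda_\Theta$, where
$$\mu_i=\Pr(W_i=\cdot\mid W_{<i},\Theta),\qquad \nu_i=\Pr(X_i=\cdot\mid X_{>i},\Theta),\qquad \Lambda_\Theta=\frac1n\sum_i\delta_{\zeta_i}.$$
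The chain rule gives
$$I(W;\Theta)=n\,\mathbb EI_s(\Lambda_\Theta),\qquad I(X;\Theta)=n\,\mathbb EI_u(\Lambda_\Theta).\tag{1}$$

**Lemma 1.** *If $\Theta,\Theta'$ are splitting and $\Theta$ is a function of $\Theta'$, then*
$$\mathbb E\,d(\Lambda_\Theta,\Lambda_{\Theta'})^2\le\tfrac2n\big(I(W;\Theta'|\Theta)+I(X;\Theta'|\Theta)\big).$$

*Proof.* By the chain rule, $\sum_i\mathbb ED(\mu_i'\|\mu_i)=I(W;\Theta'|\Theta)$, and likewise for $X$. Couple $\zeta_i$ with $\zeta_i'$ and apply Pinsker's inequality. ∎

## III. Improving Privacy by Interaction

### A. Overview

A *scalar protocol* $U$ is a protocol for a single pair $(W_1,X_1)$ with finitely many transcripts. We use the same letter for its transcript, and define
$$I_s(U)=I(W_1;U),\qquad I_u(U)=I(X_1;U),\qquad \Gamma(U)=\mathbb E[\operatorname{Cov}(W_1|U)\operatorname{Var}(X_1|U)].$$
We say that $U'$ *extends* $U$ if it first runs $U$ and then possibly continues.

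After running $U$ on every coordinate, the parties can estimate $S$ with a nearly Gaussian error of covariance $\Gamma(U)$, at the price of $O(\log n)$ more bits. They can then look at the estimate and decide how to extend $U$. The following definitions describe the limit of this process.

**Definition 1.** An *adaptive walk* has $K$ stages and a finite symbol set $\mathcal H$. To each history $h_{<j}\in\mathcal H^{j-1}$ it assigns a matrix $\Gamma_j$, so that $I=\Gamma_0\succeq\Gamma_1\succeq\dots\succeq\Gamma_K\succeq0$ along every history. It also assigns a distribution $\varphi_j(\cdot\mid h_{<j},b)$ on $\mathcal H$, measurable in $b\in\mathbb R^m$. Starting from $B_0=0$, it generates
$$B_j\sim\mathcal N(B_{j-1},\Gamma_{j-1}-\Gamma_j),\qquad H_j\sim\varphi_j(\cdot\mid H_{<j},B_j)\qquad(j=1,\dots,K),$$
and finally $Z\sim\mathcal N(B_K,\Gamma_K)$.

**Definition 2.** A *design* consists of

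- scalar protocols $U(h_{<j})$, each extending that of the preceding history;
- an adaptive walk with $\Gamma_j=\Gamma(U(h_{<j}))$;
- an output $O$ that is a function of $H=(H_1,\dots,H_K)$.

Its *value* is the triple $\big(\mathbb EI_s(U(H_{<K})),\ \mathbb EI_u(U(H_{<K})),\ \mathbb EL(Z,O)\big)$.

A design does not involve $n$. Our main result is that protocols can do exactly what designs can do.

**Theorem 1.** *A triple $(r_s,r_u,\epsilon)$ is achievable if and only if, for every $\theta>0$, some design has value at most $(r_s+\theta,r_u+\theta,\epsilon+\theta)$ in each coordinate.*

Sufficiency follows from Theorem 2 below by letting $\theta\to0$ slowly with $n$. Necessity is Theorem 3.

### B. Technical lemmas

**Lemma 2.** *Let $U_0$ be the empty protocol, and let $U_j$ extend $U_{j-1}$ for $1\le j\le K$. Put $e_j=(W_1-\mathbb E[W_1|U_j])(X_1-\mathbb E[X_1|U_j])$. Then $e_0-e_1,\dots,e_{K-1}-e_K,e_K$ are centered and uncorrelated. Moreover $\operatorname{Cov}(e_{j-1}-e_j)=\Gamma(U_{j-1})-\Gamma(U_j)$ and $\operatorname{Cov}(e_K)=\Gamma(U_K)$.*

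*Proof.* The inputs are independent given $U_j$. Conditioning on $U_j$ gives $\mathbb Ee_j=0$, and $\mathbb E[e_ie_j^\intercal]=\Gamma(U_j)$ for $i\le j$. Expanding the covariances proves the claims. ∎

In particular, extending a protocol can only decrease $\Gamma$. The next lemma recognizes an adaptive walk from the law of $(H,Z)$ alone.

**Lemma 3.** *Let $Z\sim\mathcal N(0,I)$ be jointly distributed with $H\in\mathcal H^K$, and let the matrices $\Gamma_j$ be as in Definition 1. Suppose that each measure $\Pr(H_{\le j}=h_{\le j},Z\in\cdot)$ has factor $\Gamma_j(h_{<j})$. Then some adaptive walk with these matrices produces the same law of $(H,Z)$.*

*Proof.* Write the measure as $\alpha_{h_{\le j}}*\mathcal N(0,\Gamma_j)$, with $\alpha_\varnothing=\delta_0$. Sum over $h_j$. Since Gaussian Fourier transforms do not vanish,
$$\sum_{h_j}\alpha_{h_{\le j}}=\alpha_{h_{<j}}*\mathcal N(0,\Gamma_{j-1}-\Gamma_j).$$
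Let $\varphi_j(h_j\mid h_{<j},\cdot)$ be the density of $\alpha_{h_{\le j}}$ with respect to this sum. By induction, the resulting walk satisfies $\Pr(H_{\le j}=h_{\le j},B_j\in\cdot)=\alpha_{h_{\le j}}$. The last Gaussian step gives the claim. ∎

### C. The algorithm

Fix a design. We may assume that its rules $\varphi_j$ are continuous in $b$. Indeed, approximating them in $L^1(\mathcal N(0,I-\Gamma_j))$ by continuous rules changes the value arbitrarily little. Stage $j=1,\dots,K$ proceeds as follows.

1. Both parties:
   - (a) Extend the transcript of each coordinate $i$, independently, to a run $U_i$ of $U(H_{<j})$.
   - (b) Compute $\hat W_i=\mathbb E[W_1|U=U_i]$ and $\hat X_i=\mathbb E[X_1|U=U_i]$ for that scalar protocol.
2. The user sends $n^{-1/2}\sum_i\hat W_i(X_i-\hat X_i)$, truncated to $[-n,n]^m$ and rounded to multiples of $1/n$.
3. The server:
   - (a) Adds $n^{-1/2}\sum_iW_i\hat X_i$ to this answer, obtaining $B^n_j$.
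   - (b) Announces $H_j\sim\varphi_j(\cdot\mid H_{<j},B_j^n)$.

The output is that of the design. The protocol uses $O(n)$ bits, and its number of rounds does not grow with $n$.

**Theorem 2.** *For this algorithm, $\big(I(W;\Pi)/n,\ I(X;\Pi)/n,\ \mathbb EL(S,O)\big)$ is at most the value of the design plus $o(1)$.*

*Proof.* Let $P^h$ be the law of a run in which the announcements are frozen to $h\in\mathcal H^K$. On the event $H=h$, the true law is $P^h$ weighted by $\prod_j\varphi_j(h_j\mid h_{<j},B^n_j)$.

Under $P^h$ the coordinates are i.i.d. Up to $o_P(1)$, the estimate $B_j^n$ is the normalized sum of $n$ copies of $e_0-e_j$. By Lemma 2 and the central limit theorem, $(B^n_1,\dots,B_K^n,S)$ converges to the Gaussian walk with the matrices of $h$. Hence $(H,S)$ converges in law to $(H,Z)$, which gives the risk.

For any kernel $\tilde P$ we have
$$I(W;\Pi)=I(W;\Pi|X)\le\mathbb E\log\frac{P(\Pi|W,X)}{\tilde P(\Pi|X)}.$$
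Let $\tilde P$ choose $h$ and the rounded answers uniformly among their $n^{O(1)}$ possible values, and then draw each final $U_i$ from $P^h(\cdot|X_i)$. This gives
$$I(W;\Pi)\le\sum_h\mathbb E\Big[\mathbf 1_{H=h}\sum_i\log\frac{P^h(U_i|W_i,X_i)}{P^h(U_i|X_i)}\Big]+O(\log n).$$
The inner sum, divided by $n$, tends to $I_s(U(h_{<K}))$ in $L^1(P^h)$. The weights are at most one, so the bound on server leakage follows. User leakage is treated in the same way. ∎

## IV. Interactive Private Inference Lower Bound

We extract a design from an arbitrary protocol. The protocol may code across coordinates, and its leakage may vary greatly from one run to another. We therefore follow its random state along each run.

In Lemmas 4–7, $P_X$ has finite support. The first lemma says that the state forces Gaussian noise in the signal. It is proved in Appendix B.

**Lemma 4.** *For each $n$, let $\Theta$ be splitting and let $F$ be an event determined by $\Theta$. Let $C$ be a fixed symmetric matrix. If $\Gamma(\Lambda_\Theta)\succeq C-o_P(1)I$ on $F$, then every weak limit of $\Pr(F,S\in\cdot)$ has factor $C$.*

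The second lemma describes how scalar protocols can move between states. It is proved in Appendix A. For a scalar protocol $U$, let $\Lambda(U)$ be the law of its pair of posteriors. The functions $\Gamma,I_s,I_u$ take the same values on $U$ and on $\Lambda(U)$.

**Lemma 5.** *There is a constant $C_0$, depending only on the alphabets, with the following property. Put*
$$\Delta(\Lambda,\Lambda')=\sup\{\Lambda\phi-\Lambda'\phi:\ \phi\text{ biconvex and }C_0\text{-Lipschitz}\}.$$
*Then every scalar protocol $U$ and every state $\Lambda'$ satisfy*
$$\inf_{U'\text{ extends }U}d(\Lambda(U'),\Lambda')\le\Delta(\Lambda(U),\Lambda').$$

Now fix protocols with $N=2^{o(n)}$. Let $\zeta^k=(\mu^k,\nu^k)$ be the $n$ pairs associated with $\Pi_k$. For such $n$-tuples write $\langle a,b\rangle_n=\frac1n\sum_i\langle a_i,b_i\rangle$, with norm $\|\cdot\|_n$. The next lemma is a uniform form of the calibration of Bayesian forecasts [17].

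**Lemma 6.** *For every fixed bounded vector field $\psi$ on $\mathcal K$, applied coordinatewise,*
$$\max_{k\le k'}|\langle\psi(\zeta^k),\zeta^{k'}-\zeta^k\rangle_n|=o_P(1).$$
*Moreover, $\max_k\|\zeta^{k+1}-\zeta^k\|_n=o_P(1)$.*

*Proof.* Let $\chi_i=(\delta_{W_i},\delta_{X_i})$. Call a uniformly bounded tuple $a$ a *$k$-test* if each $a_i$ is a function of $(W_{<i},X_{>i},\Pi_k)$.

Split $\langle a,\chi-\zeta^k\rangle_n$ into its $\mu$-part and its $\nu$-part. Given $(X,\Pi_k)$, the first is an average of bounded martingale differences in increasing $i$. Given $(W,\Pi_k)$, the second is such an average in decreasing $i$. By Azuma's inequality,
$$\Pr\big(|\langle a,\chi-\zeta^k\rangle_n|>\theta\big)\le4e^{-\Omega(\theta^2n)}.$$
A $k$-test is also a $k'$-test for $k'\ge k$. Subtracting, we get $\langle a,\zeta^{k'}-\zeta^k\rangle_n=o_P(1)$ uniformly over any $2^{o(n)}$ choices of $(a,k,k')$.

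For the first claim, take $a=\psi(\zeta^k)$. For the second, let $\zeta^{k,b}$ be the value that $\zeta^{k+1}$ would have if the next bit were $b$, chosen arbitrarily where undefined. Use the two $k$-tests $\zeta^{k,b}-\zeta^k$. One of them equals $\zeta^{k+1}-\zeta^k$. ∎

Apply the lemma with $\psi(\zeta)=\zeta$, and with $\psi=\nabla\phi$ for a smooth $\phi$. Uniformly in $k\le k'$, we obtain
$$\|\zeta^{k'}-\zeta^k\|_n^2=\|\zeta^{k'}\|_n^2-\|\zeta^k\|_n^2+o_P(1),\tag{2}$$
$$|\Lambda_{\Pi_{k'}}\phi-\Lambda_{\Pi_k}\phi|\le C_\phi\|\zeta^{k'}-\zeta^k\|_n^2+o_P(1).\tag{3}$$

Biconvex functions of the posteriors increase on average during a protocol. The key step is that, by (3), their state averages increase along almost every run.

**Lemma 7.** *For every $K$ there are splitting variables $\Theta_0,\dots,\Theta_K$, each a function of the next, such that $\Theta_K$ determines $O$. With $\bar\Lambda_l=\mathbb E[\Lambda_{\Theta_l}|\Theta_l]$, they satisfy:*

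- *(a) $\bar\Lambda_0=\delta_{(P_W,P_X)}$ and $d(\bar\Lambda_l,\Lambda_{\Theta_l})=o_P(1)$;*
- *(b) $d(\bar\Lambda_{l-1},\bar\Lambda_l)\le2/\sqrt K+o_P(1)$;*
- *(c) $\Delta(\bar\Lambda_{l-1},\bar\Lambda_l)=o_P(1)$;*
- *(d) $I(W;\Theta_K)\le I(W;\Pi)+o(n)$, and likewise for $X$.*

*Proof.* Fix a multiple $J$ of $K$. We add messages that the original protocol ignores.

*Checkpoints.* Time $0$ is a checkpoint. After each original bit $k$, let $\sigma$ be the latest checkpoint. The server sends a flag saying whether $\|\mu^k-\mu^\sigma\|_n^2\ge1/J$, and the user does the same for $\nu$. Each party can compute its own flag. If either flag is raised, $k$ becomes a checkpoint.

Flags are discontinued after $2J-1$ such checkpoints. By repeating $N$, complete the list to $0=\sigma_0\le\dots\le\sigma_{2J}=N$. At each checkpoint $k$, the server announces $\lceil\log n\rceil$ independent uniform indices $i$, and the parties exchange the corresponding $\zeta_i^k$ to precision $1/n$.

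Let $\Xi_j$ be the augmented transcript through checkpoint $j$, and set $\Theta_l=\Xi_{2Jl/K}$. The added messages and checkpoint times take only $2^{o(n)}$ values. This proves (d).

*Step sizes.* By (2), each flagged step raises $\|\zeta^k\|_n^2$ by at least $1/J-o_P(1)$. This quantity starts at a positive constant and never exceeds $2$. So, with probability tending to one, the cap on flags suppresses no checkpoint. The second claim of Lemma 6 then gives
$$\|\zeta^{\sigma_{j+1}}-\zeta^{\sigma_j}\|_n^2\le2/J+o_P(1)\quad\text{for all }j.\tag{4}$$

*The added messages barely change the state.* Write $\Xi_j=(\sigma_j,\Pi_{\sigma_j},E_j)$, where $E_j$ lists the added messages. Let $p(k,e|\Pi_k)=\Pr(\sigma_j=k,E_j=e\mid\Pi_k)$, and let $\mu_i'$ be the posteriors associated with $\Xi_j$. The chain rule and Bayes' rule give
$$\sum_i\mathbb ED(\mu_i'\|\mu_i^{\sigma_j})=\mathbb E\log\frac{P(W|\Xi_j)}{P(W|\Pi_k)|_{k=\sigma_j}}\le\mathbb E\log\frac1{p(\sigma_j,E_j|\Pi_{\sigma_j})}.$$
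The mean of $1/p$ is at most the number of pairs $(k,e)$. By Jensen's inequality, the right side is $o(n)$. The same holds for $X$, so Pinsker's inequality gives
$$d\Big(\Lambda_{\Xi_j},\ \frac1n\sum_i\delta_{\zeta_i^{\sigma_j}}\Big)=o_P(1).\tag{5}$$

The exchanged sample is determined by $\Xi_j$, and its empirical law approximates the second state in (5). Since $d$ is bounded and convex,
$$d\big(\mathbb E[\Lambda_{\Xi_j}|\Xi_j],\Lambda_{\Xi_j}\big)=o_P(1).\tag{6}$$
This proves (a). By (2) and (4), any $2J/K$ consecutive steps have total squared displacement at most $4/K+o_P(1)$. Together with (5) and (6), this proves (b).

*Monotonicity.* Fix a smooth biconvex $\phi$ and a coordinate $i$. During the augmented protocol, the pair $\zeta_i$ is a martingale in the filtration generated by $W_{<i}$, $X_{>i}$ and the transcript. A server's bit changes only $\mu_i$, and a user's bit changes only $\nu_i$. Hence $\phi(\zeta_i)$ is a submartingale.

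By optional stopping, $A_j=\mathbb E[\Lambda_{\Xi_j}\phi\mid\Xi_j]$ is a bounded submartingale. Equations (3)–(6) show that $\mathbb E(A_{j+1}-A_j)^2\le(2C_\phi/J)^2+o(1)$. In the Doob decomposition, only the martingale part can make $A_j$ decrease, and its increments are orthogonal. Therefore
$$\mathbb E(A_j-A_{j'})^+\le C_\phi\sqrt{8/J}+o(1)\qquad(j\le j').\tag{7}$$

A biconvex Lipschitz $\phi$ is uniformly approximated by the functions $\zeta\mapsto\mathbb E\phi((1-\tau)\zeta+\tau\zeta')$ as $\tau\to0$. These are smooth and biconvex when $\zeta'$ has a smooth density supported in the relative interior of $\mathcal K$. By the Arzelà–Ascoli theorem, finitely many smooth biconvex functions approximate the class defining $\Delta$ to any given accuracy, modulo constants. Thus (7) implies
$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb E\Delta(\bar\Lambda_{l-1},\bar\Lambda_l)=0.$$
Letting $J$ grow slowly enough with $n$ gives (c) and preserves (a), (b) and (d). ∎

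We return to general $P_X$.

**Theorem 3.** *If $(r_s,r_u,\epsilon)$ is achievable, then for every $\theta>0$ some design has value at most $(r_s+\theta,r_u+\theta,\epsilon+\theta)$.*

*Proof.* Fix $\beta>0$. Choose a finite-valued function $\bar X_1$ of $X_1$ with mean zero, variance one and $\mathbb E(X_1-\bar X_1)^2\le\beta$. Define $\bar X$ coordinatewise, and let $\bar S$ be its signal. A user holding $\bar X$ can sample $X$ privately. So the given protocols are also protocols for $(W,\bar X)$, with no larger leakage. States below refer to this finite alphabet.

*The histories.* Fix $K$ and apply Lemma 7. Let $H_l$ be the point nearest to $\bar\Lambda_l$ in a finite $\xi$-net of states, and append $O$ to $H_K$. Pass to a subsequence along which $(H,S,\bar S)$ converges in law. Put $h_0=\bar\Lambda_0$. By (c), every history of positive limiting probability satisfies $\Delta(h_{l-1},h_l)\le2C_0\xi$.

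*The scalar protocols.* Start from the empty protocol. For each such history, use Lemma 5 to extend $U^\circ(h_{<l})$ to $U^\circ(h_{\le l})$, with target $h_l$ and within $\xi$ of the infimum. For other histories use the trivial extension. The errors $d_l=d(\Lambda(U^\circ(h_{\le l})),h_l)$ satisfy
$$d_0=0,\qquad d_l\le C_0d_{l-1}+(2C_0+1)\xi .$$
Choose $\xi$ so small that $\xi$ and all $d_l$ are at most $1/\sqrt K$. Then (a) and (b) give
$$d\big(\Lambda(U^\circ(H_{<l})),\Lambda_{\Theta_l}\big)\le4/\sqrt K+o_P(1),\qquad 1\le l\le K.\tag{8}$$
By (8), (1) and (d), the limiting law of $H$ satisfies
$$\mathbb EI_s(U^\circ(H_{<K}))\le r_s+\omega_K,\qquad\mathbb EI_u(U^\circ(H_{<K}))\le r_u+\omega_K,\tag{9}$$
where $\omega_K\to0$ as $K\to\infty$ for fixed $\beta$.

Now regard each $U^\circ$ as a protocol for $(W_1,X_1)$. Its leakages are unchanged. Its matrix $\Gamma$ changes by at most $2\sqrt\beta\max_{w\in\mathcal W}\|w\|^2$, because
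$$\mathbb E|\operatorname{Var}(X_1|U^\circ)-\operatorname{Var}(\bar X_1|U^\circ)|\le2\sqrt\beta .$$
By (8) and Lemma 4, the limit of $\Pr(H_{\le l}=h_{\le l},\bar S\in\cdot)$ has factor $\Gamma(U^\circ(h_{<l}))-\eta I$, where $\eta=O(\sqrt\beta)+O_\beta(1/\sqrt K)$.

*Removing the slack.* Work with the limiting law, and put $Z=(\bar S+\sqrt\eta\,G)/\sqrt{1+\eta}$ for an independent standard Gaussian $G$. Then $Z\sim\mathcal N(0,I)$, and $\Pr(H_{\le l}=h_{\le l},Z\in\cdot)$ has factor $\Gamma(U^\circ(h_{<l}))/(1+\eta)$.

This matrix equals $\Gamma(U(h_{<l}))$ for the following protocol $U(h_{<l})$. An announced coin makes the server reveal $W_1$ with probability $\eta/(1+\eta)$, and otherwise the parties run $U^\circ(h_{<l})$. By Lemma 3, these protocols belong to a design with the same law of $(H,Z)$.

The leakages of this design exceed the bounds in (9) by at most $\eta\log|\mathcal W|$. Its risk exceeds $\epsilon$ by at most $\mathbb E\max_o|L(Z,o)-L(S,o)|$. Here $S$ is standard Gaussian and $\mathbb E\|Z-S\|^2=O(\beta+\eta)$. Since $L$ is bounded and almost everywhere continuous, this excess vanishes with $\beta+\eta$. Choose $\beta$ small and then $K$ large. ∎

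## V. Binary Weights and Linear Classifiers

Let $m=1$ and let the weights be uniform signs, as in [1], [2]. With $h_2$ the binary entropy, put
$$c(t)=1-h_2\Big(\frac{1-\sqrt t}2\Big),\qquad f(D)=1-c(1-D).$$
For any $U$ we have $I(W_1;U)=\mathbb E\,c(1-\operatorname{Var}(W_1|U))$. The following facts are verified in Appendix A.

**Lemma 8.** *The function $c$ is convex and increasing, with $c(0)=0$ and $c(1)=1$. For $a,b\in[0,1]$ it satisfies $c(1-ab)\le c(1-a)+c(1-b)$. Moreover $D\le f(D)\le\sqrt D$, and $f(D)\sim\frac D4\log\frac1D$ as $D\to0$.*

Let $B(t)$, $0\le t\le1$, be a standard Brownian motion in a filtration that may carry extra randomness. A *rule* is a stopping time $\tau\le1$ together with an output $O$ known at time $\tau$. Define
$$R(\epsilon)=\inf\{\mathbb E\,c(\tau):\ \mathbb EL(B(1),O)\le\epsilon\}.\tag{10}$$
A rule has *$k$ looks* if $\tau=\tau_k$ for stopping times $0=\tau_0\le\dots\le\tau_k$, where $\tau_j$ is known at time $\tau_{j-1}$. Let $R_k(\epsilon)$ be the infimum in (10) over such rules.

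By time-sharing, $R$ and $R_k$ are convex. They are therefore continuous for $\epsilon>\epsilon_0:=\mathbb E\min_oL(B(1),o)$.

**Theorem 4.** *Let $\epsilon>\epsilon_0$.*

- *(a) For every $P_X$, the triple $(r_s,0,\epsilon)$ is achievable if and only if $r_s\ge R(\epsilon)$.*
- *(b) If the data consists of uniform signs and $r_s,r_u\ge0$, then $(r_s,r_u,\epsilon)$ is achievable if and only if $r_s+r_u\ge R(\epsilon)$.*
- *(c) For every $P_X$, the triple $(r_s,0,\epsilon)$ is achievable by $k$ query–answer rounds followed by the output if and only if $r_s\ge R_k(\epsilon)$.*

*Proof.* Given a rule, round $\tau$ up to a fine grid $t_1<\dots<t_K=1$. This changes its cost arbitrarily little. Let $W_1\to Q_K\to\dots\to Q_1$ be a cascade of binary symmetric channels with $\mathbb E[W_1Q_j]=\sqrt{t_j}$. The scalar protocol in which the server sends $Q_1,\dots,Q_j$ has
$$I_s=c(t_j),\qquad I_u=0,\qquad\Gamma=1-t_j .$$
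Let $H_j$ be the output if the rule has stopped by $t_j$, and "continue" otherwise. Stop extending the protocol once the rule stops. By independence of Brownian increments, Lemma 3 applies with $Z=B(1)$. It gives a design of value $(\mathbb Ec(\tau),0,\mathbb EL(B(1),O))$.

For binary data the parties can exchange roles and time-share. This proves sufficiency in (a) and (b).

Conversely, the walk of any design can be realized as $B_j=B(1-\Gamma_j)$. This gives a rule with $\tau=1-\Gamma_K$ and the same risk. For a scalar protocol $U$, write $a=\operatorname{Var}(W_1|U)$ and $b=\operatorname{Var}(X_1|U)$. If the data is binary, Lemma 8 gives
$$I_s(U)+I_u(U)=\mathbb E[c(1-a)+c(1-b)]\ge c(1-\mathbb E[ab])=c(1-\Gamma(U)).$$
Theorem 3 now proves (b).

For (a), we use
$$I_s(U)\ge c(1-\mathbb Ea),\qquad 1-\Gamma(U)\le1-\mathbb Ea+\mathbb E(1-b)^+ .$$
Theorem 3 supplies designs whose user leakage tends to zero. Along them, $\mathbb E(1-b)^+$ tends to zero on average over histories. This follows from Pinsker's inequality and the lower semicontinuity of variance in total variation. Uniform continuity of $c$ completes (a).

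Part (c) is proved in Appendix A. ∎

Finally, consider the linear classifier $L(s,o)=\mathbf 1\{o\ne\operatorname{sign}s\}$, for which $\epsilon_0=0$. The quantity $1-R(\epsilon)$ is the largest fraction of the weights' entropy that can stay hidden when the user leaks $o(n)$ bits. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Let $0<\epsilon<1/2$, and define $z$ by $\Phi(-z)=\epsilon$.*

- *(a) We have $1-R(\epsilon)\ge1/(1+z^2)$. As $\epsilon\to0$,*
$$1-R(\epsilon)=(1+o(1))\,\frac{\log\ln(1/\epsilon)}{8\ln(1/\epsilon)}.$$
- *(b) We have $1-R_1(\epsilon)\le\pi\epsilon$.*
- *(c) For every $k$, we have $R_k(\epsilon)>R(\epsilon)$.*

*Proof.* Write $D=1-\tau$, so a rule hides the fraction $\mathbb Ef(D)$. Let $A=\ln(1/\epsilon)$.

(a) Stop when $B(t)^2=z^2(1-t)$, and output the sign of $B(\tau)$. The error is exactly $\epsilon$. Since $z^2\mathbb ED=\mathbb EB(\tau)^2=\mathbb E\tau$, we get
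$$\mathbb Ef(D)\ge\mathbb ED=1/(1+z^2).$$
As $\epsilon\to0$, we have $z^2\sim2A$, and $z^2D=B(\tau)^2\to B(1)^2$ in probability. Fatou's lemma and Lemma 8 give $\mathbb Ef(D)\ge(1-o(1))\log A/(8A)$.

Now take any rule with error at most $\epsilon$, for small $\epsilon$. Define $y$ by $\Phi(-y)=\epsilon A^2$, so that $y^2\sim2A$. On the event $y^2D>B(\tau)^2$, the conditional error is at least $\Phi(-y)$. Hence this event has probability at most $A^{-2}$, and $\mathbb ED\le y^{-2}+A^{-2}$. Concavity gives
$$\mathbb Ef(D)\le f(\mathbb ED)\le(1+o(1))\log A/(8A).$$

(b) With one look, $\tau$ is independent of $B$. The best guess at time $1-D$ errs with probability $\frac1\pi\arcsin\sqrt D$. This is at least $\sqrt D/\pi$, and hence at least $f(D)/\pi$.

(c) Choose $\theta>0$ with $\frac1\pi\arcsin\sqrt{1-\theta}>\epsilon+\theta$. Every rule with error at most $\epsilon$ has $\Pr(\tau\ge\theta)\ge\theta$. Otherwise, truncating it at time $\theta$ would beat the best guess available at that time.

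Put $\kappa=\theta/(2k)$. A rule with $k$ looks then has an index $j$ such that $\tau_j-\tau_{j-1}\ge2\kappa$ with probability at least $\theta/k$. This event is known at time $\tau_{j-1}$. On it, take an extra look at time $\tau_{j-1}+\kappa$, and stop with the current sign if $|B|\ge y$.

The early stop has probability $p\ge(\theta/k)\Phi(-y/\sqrt\kappa)$. By convexity of $c$, it saves at least $p\,c(\kappa)$. It adds at most $p\,\Phi(-y)$ to the error.

Let $-\lambda$ be a subgradient of $R$ at $\epsilon$, and fix $y>0$ with $\lambda\Phi(-y)\le c(\kappa)/2$. The modified rule shows that
$$\mathbb Ec(\tau)-p\,c(\kappa)\ge R(\epsilon)-\lambda p\,\Phi(-y).$$
Thus $\mathbb Ec(\tau)\ge R(\epsilon)+p\,c(\kappa)/2$, and the lower bound on $p$ does not depend on the rule. ∎

For instance, take $\epsilon=10^{-3}$. With $o(n)$ user leakage, a single query hides at most $0.32\%$ of the weights' entropy, whatever the answer and the decoder. The interactive scheme hides more than $9.4\%$, while the user discloses only a bounded number of inner products.

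Three questions remain. Theorem 1 does not bound the size of a near-optimal design, and we do not know an explicit solution for ternary weights. Our converse needs $N=2^{o(n)}$, and we do not know whether longer protocols help. Finally, the case in which $m$ grows with $n$ is not covered.

## Appendix A: Omitted Proofs

*Proof of Lemma 5.* Let $\mathcal G$ be the compact convex set of 1-Lipschitz functions on $\mathcal K$ that vanish at a fixed point. For $g\in\mathcal G$, let $g^*(\mu,\nu)$ be the infimum, over scalar protocols run on the prior $\mu\otimes\nu$, of the expected value of $g$ at the final posteriors.

The empty protocol shows that $g^*\le g$. One bit of the server can split $\mu$ into any two posteriors that average to $\mu$, and the user can do the same for $\nu$. Hence $g^*$ is biconvex.

Run one protocol on two product priors $p,p'$. Let $P,P'$ be the transcript laws, and let $p_u,p_u'$ be the posteriors at transcript $u$. The joint laws of inputs and transcript are at $\ell_1$-distance $\|p-p'\|_1$. Therefore
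$$\|P-P'\|_1\le\|p-p'\|_1,\qquad\sum_uP(u)\|p_u-p_u'\|_1\le2\|p-p'\|_1 .$$
The expected value of $g$ is thus Lipschitz in the prior, with a constant $C_0$ that depends only on the alphabets. The same holds for $g^*$.

The set of states $\Lambda(U')$ with $U'$ extending $U$ is convex, since the continuation may be selected by an announced coin. The continuation may also be chosen separately at each transcript of $U$. Kantorovich duality and the minimax theorem now give
$$\inf_{U'}d(\Lambda(U'),\Lambda')=\sup_{g\in\mathcal G}\inf_{U'}\big(\Lambda(U')g-\Lambda'g\big)=\sup_{g\in\mathcal G}\big(\Lambda(U)g^*-\Lambda'g\big).$$
Since $g\ge g^*$, the right side is at most $\Delta(\Lambda(U),\Lambda')$. ∎

*Proof of Lemma 8.* The expansion
$$c(t)=\frac1{\ln2}\sum_{k\ge1}\frac{t^k}{2k(2k-1)}$$
gives convexity and monotonicity. With $t=1-e^{-x}$, the derivative of $x\mapsto c(1-e^{-x})$ is
$$(1-t)c'(t)=\frac1{2\ln2}\Big(1-\sum_{k\ge1}\frac{2t^k}{4k^2-1}\Big),$$
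which is decreasing. So this function is concave. It vanishes at zero, and is therefore subadditive.

Concavity of $f$ gives $f(D)\ge D$. If $D=4p(1-p)$ with $p\le1/2$, then $f(D)=h_2(p)$. The remaining claims follow from the standard facts $h_2(p)\le2\sqrt{p(1-p)}$ and $h_2(p)\sim p\log(1/p)$. ∎

*Proof of Theorem 4(c).* Given a rule with $k$ looks, round its look times up to a grid. Let the symbols be the successive rounded times, followed by the output. Lemma 3 and the binary symmetric cascade give a design. Its first stage only selects $\tau_1$ and needs no answer. Each later stage is one query and one answer. This proves sufficiency.

For necessity, quantize the data as in the proof of Theorem 3. This changes the risk arbitrarily little. Let $V_j=\frac1n\sum_i\operatorname{Var}(\mu_i)$, computed after query $j$, and let $V_0=1$. Since $\operatorname{Var}(\mu)=2(1-\|\mu\|^2)$, Lemma 6 with $\psi(\mu,\nu)=(\mu,0)$ gives $V_{j+1}\le V_j+o_P(1)$.

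Let $D_0=1$. For $1\le j\le k$, let $D_j$ be $\min(V_1,\dots,V_j)$ rounded down to a multiple of $\xi$. Put $H=(D_1,\dots,D_k,O)$.

For $0\le j\le k$, let $\Theta_j$ consist of $H_{\le j+1}$ and the transcript through answer $j$. The server can compute $H_{\le j+1}$ at that point, so $\Theta_j$ is splitting. These symbols carry $O(1)$ bits, and an answer does not change the $\mu_i$. The user leaks $o(n)$ bits, so by (1) and Pinsker's inequality the $\nu_i$ tend to $P_X$ on average. Lemma 1 then gives
$$\Gamma(\Lambda_{\Theta_j})=V_j+o_P(1)\ge D_j-o_P(1).$$

By Lemmas 4 and 3, every subsequential limit of $(H,S)$ is produced by an adaptive walk with $\Gamma_{j+1}=D_j$. This walk is a rule with $k$ looks, at the times $\tau_j=1-D_j$. Finally, (1) and convexity give $I(W;\Pi)/n\ge\mathbb Ec(1-V_k)$, and we have $V_k\le D_k+\xi+o_P(1)$. Let $\xi\to0$, refine the quantization, and use continuity of $R_k$. ∎

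## Appendix B: Proof of Lemma 4

We reveal weak Gaussian observations of both inputs. We then show that the remaining bilinear part of the signal is conditionally Gaussian, and bound its covariance from below.

Fix $\delta>0$. For $s\in[\delta,2\delta]$, let
$$Y=sW+\sqrt s\,G,\qquad Y'=sX+\sqrt s\,G',\qquad T=(\Theta,Y,Y'),$$
where $G,G'$ are independent standard Gaussian arrays. Given $\Theta$, the pairs $(W,Y)$ and $(X,Y')$ are independent, so $T$ is splitting. The observations carry $O(\delta n)$ bits, by the capacity formula for the Gaussian channel. Lemma 1 gives
$$\mathbb E\|\Gamma(\Lambda_T)-\Gamma(\Lambda_\Theta)\|=O(\sqrt\delta).\tag{11}$$

We use the following identity [13, Sec. 2.3]. If a bounded random vector is observed through this channel, its posterior covariance $\Sigma_s$ satisfies
$$\frac d{ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\|\Sigma_s\|_F^2 .$$
Apply it given $\Theta$ and integrate over $[\delta,2\delta]$. For each $n$ we may then fix $s$ with
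$$\mathbb E\|\operatorname{Cov}(W|T)\|_F^2+\mathbb E\|\operatorname{Cov}(X|T)\|_F^2\le(m+1)n/\delta.\tag{12}$$

A tilde denotes centering given $T$. Put
$$\tilde S_0=\frac1{\sqrt n}\sum_i\tilde W_i\tilde X_i,\qquad V=\operatorname{Cov}(\tilde S_0|T),\qquad M=S-\tilde S_0 .$$
Then $M$ is a function of $(W,T)$ plus a function of $(X,T)$. It is orthogonal to $\tilde S_0$, so
$$\mathbb E\|M\|^2+\mathbb E\operatorname{tr}V=m.\tag{13}$$

Fix a unit vector $e\in\mathbb R^m$, and write
$$w=W^\intercal e,\qquad\Sigma=\operatorname{Cov}(w|T),\qquad\Sigma'=\operatorname{Cov}(X|T),\qquad v=e^\intercal Ve=\tfrac1n\operatorname{tr}(\Sigma\Sigma').$$
Here $\Sigma$ depends only on $(\Theta,Y)$, and $\Sigma'$ only on $(\Theta,Y')$. Constants in Steps 2–4 may depend on $\delta$.

**Step 1: The covariance.** Condition on $T$. Write $\tilde w=\sum_ia_i$ and $\tilde X=\sum_jb_j$, where
$$a_i=\mathbb E[w|W_{\le i}]-\mathbb E[w|W_{<i}],\qquad b_j=\mathbb E[X|X_{\ge j}]-\mathbb E[X|X_{>j}].$$
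The variables $\langle a_i,b_j\rangle$ are pairwise orthogonal. The vector $a_i$ vanishes before coordinate $i$, and $b_i$ vanishes after it. Keeping only the terms with $i=j$ gives
$$nv\ge\sum_i\mathbb E\big[\operatorname{Var}(w_i|W_{<i})\operatorname{Var}(X_i|X_{>i})\big].$$
Since $e$ is arbitrary,
$$V\succeq\mathbb E[\Gamma(\Lambda_T)\mid T].\tag{14}$$

**Step 2: Quadratic forms concentrate.** Let $g=G^\intercal e$ and $\bar g=\mathbb E[g|T]$. Since $T$ determines $sw+\sqrt s\,g$, we have $g=\bar g-\sqrt s\,\tilde w$. Hence
$$s(\tilde w^\intercal\Sigma'\tilde w-nv)=\big(g^\intercal\Sigma'g-\mathbb E[g^\intercal\Sigma'g\mid T]\big)+2\sqrt s\,\bar g^\intercal\Sigma'\tilde w .$$
The vector $g$ is independent of $\Sigma'$. So the first term has second moment at most
$$\mathbb E(g^\intercal\Sigma'g-\operatorname{tr}\Sigma')^2=2\,\mathbb E\|\Sigma'\|_F^2=O(n).$$
For the second term, conditioning on $T$ and using (12) gives
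$$\mathbb E|\bar g^\intercal\Sigma'\tilde w|\le(\mathbb E\|\Sigma\|)^{1/2}(\mathbb E\|\Sigma'g\|^2)^{1/2}=O(n^{3/4}).$$
The same argument applies with the parties exchanged. Therefore
$$\tfrac1n\tilde w^\intercal\Sigma'\tilde w=v+o_P(1),\qquad\tfrac1n\tilde X^\intercal\Sigma\tilde X=v+o_P(1).\tag{15}$$

Estimating $w$ by $Y^\intercal e/s$ shows that $\mathbb E[\Sigma|\Theta]\preceq I/s$. By conditional independence and (12), $\mathbb E\operatorname{tr}(\Sigma'^2\Sigma)=O(n)$.

Draw a fresh copy $w^*$ of $w$ from its law given $(\Theta,Y)$. Given $T$, the second moment of $\tilde w^\intercal\Sigma'\tilde w^*$ is at most $\|\Sigma\|\operatorname{tr}(\Sigma'^2\Sigma)$. This is of order at most $n^{3/2}$ in probability. Let $z$ be either $\tilde w/\sqrt n$ or $(\tilde w-\tilde w^*)/\sqrt{2n}$. In both cases $\|z\|$ is bounded by a constant, and
$$z^\intercal\Sigma'z=v+o_P(1),\qquad\mathbb E\|\Sigma'z\|^2=O(1),\qquad v=\mathbb E[z^\intercal\Sigma'z\mid T].\tag{16}$$

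**Step 3: Gaussianity in the direction $z$.** The collection $\Omega=(\Theta,Y,W,w^*,X)$ determines $z$ and is independent of $G'$. For $|u|\le1$, shifting $Y'$ by $uz$ is a bounded Gaussian shift given $\Omega$. Its likelihood ratio has bounded fourth moment. By Hölder's inequality, every function $\Psi$ satisfies
$$\|\Psi(\Omega,Y'+uz)\|_{L^{3/2}}\le O(1)\,\|\Psi(\Omega,Y')\|_{L^2}.\tag{17}$$
Applied to indicators, this shows that the shift preserves convergence to zero in probability.

Let $x_u$ and $\Sigma'_u$ be the posterior mean and covariance of $X$, evaluated at the observation $(\Theta,Y'+uz)$. This posterior is the original one tilted by $e^{u\langle z,X\rangle}$. Hence $dx_u/du=\Sigma_u'z$. Moreover, the function
$$\kappa(u)=\ln\mathbb E\big[e^{u\langle z,\tilde X\rangle}\mid T,z\big]$$
satisfies $\kappa(0)=\kappa'(0)=0$ and $\kappa''(u)=z^\intercal\Sigma_u'z$.

By (15) and (16), the relation
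$$z^\intercal\Sigma_u'z=\tfrac1n(X-x_u)^\intercal\Sigma(X-x_u)+o_P(1)\tag{18}$$
holds at $u=0$. By (17), it holds for every $u\in[-1,1]$.

Equations (16) and (17) give $\mathbb E\|x_u-x_0\|=O(1)$. Also $\|\Sigma\|/n=o_P(1)$, and $v$ is tight. Thus replacing $x_u$ by $x_0$ changes the right side of (18) by $o_P(1)$. By (15), $\kappa''(u)=v+o_P(1)$.

By (16) and (17), both $\kappa''(u)$ and $v$ are bounded in $L^{3/2}$, uniformly in $u$ and $n$. Therefore $\mathbb E\int_{-1}^1|\kappa''(u)-v|\,du\to0$, and
$$\sup_{|u|\le1}|\kappa(u)-vu^2/2|=o_P(1).$$
Convergence of moment generating functions on an interval around zero implies weak convergence. Since $v$ is tight, a subsequence argument gives, for each real $u$,
$$\mathbb E\big[e^{iu\langle z,\tilde X\rangle}\mid T,z\big]=e^{-vu^2/2}+o_P(1).\tag{19}$$

**Step 4: Independence from $M$.** Put
$$q(w,X)=e^{iu\langle\tilde w,\tilde X\rangle/\sqrt n}-e^{-vu^2/2}.$$
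Let $f_1(W,T)$ and $f_2(X,T)$ have modulus at most one. Applying the Cauchy–Schwarz inequality in $X$ gives
$$|\mathbb E[f_1f_2\,q]|^2\le\mathbb E\,\Big|\mathbb E\big[q(w,X)\overline{q(w^*,X)}\mid T,w,w^*\big]\Big| .$$
Expand the inner expectation and apply (19) to each term. The result is $e^{-vu^2}-2e^{-vu^2}+e^{-vu^2}+o_P(1)=o_P(1)$. It is also bounded, so the right side tends to zero.

For $t=ue$, the variable $e^{i\langle t,M\rangle}$ has the form $f_1f_2$. Thus, for every $t\in\mathbb R^m$,
$$\mathbb E\big[\mathbf 1_Fe^{i\langle t,S\rangle}\big]=\mathbb E\big[\mathbf 1_Fe^{i\langle t,M\rangle-t^\intercal Vt/2}\big]+o(1).\tag{20}$$

**Step 5: The factor.** Let $(\cdot)_+$ denote the positive part of a symmetric matrix. The map $A\mapsto\|A_+\|$ is convex, monotone and 1-Lipschitz. By (14), Jensen's inequality, (11) and the hypothesis of the lemma,
$$\mathbb E\big[\mathbf 1_F\|(C-V)_+\|\big]\le O(\sqrt\delta)+o(1).$$
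Let $M'=M+(V-C)_+^{1/2}G''$, where $G''$ is a fresh standard Gaussian vector. Since $V=C+(V-C)_+-(C-V)_+$, equation (20) gives
$$\Big|\mathbb E\big[\mathbf 1_Fe^{i\langle t,S\rangle}\big]-e^{-t^\intercal Ct/2}\,\mathbb E\big[\mathbf 1_Fe^{i\langle t,M'\rangle}\big]\Big|\le\|t\|^2O(\sqrt\delta)+o(1).$$
By (13), $\mathbb E\|M'\|^2\le m(1+\|C\|)$. So the measures $\Pr(F,M'\in\cdot)$ are tight, uniformly in $n$ and $\delta$.

Let $\lambda$ be a weak limit of $\Pr(F,S\in\cdot)$. Take further subsequential limits, first as $n\to\infty$ and then as $\delta\to0$. This gives a nonnegative measure whose Fourier transform is $\hat\lambda(t)e^{t^\intercal Ct/2}$. ∎
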